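# A short formal treatment of the cGAUGE theorems, with a correction to ImpIV

Claude

*Autonomous unpublished manuscript*

## 1 Notation and background

We begin with the scope of this note and the graphical facts on which it rests. Amar, Sinnott-Armstrong, Ashley and Rivas support their cGAUGE pipeline with three theorems: ImpIV, UniqueIV and ExSep [1, Supplementary Note 1, Theorems 2.1–2.3]. We take ImpIV, the only one with a long proof, as their main theorem. It states that a genetic variant linked to a minimal separating set of an exposure and an outcome is not a proper instrument.

**ImpIV cannot be proved at full strength, because it is false as stated.** It fails in a graph with four nodes and three edges (Lemma 2.3). We give a short proof of its conclusion outside two explicit exceptions, and show that neither exception can be dropped. The same tools prove UniqueIV and ExSep at full strength. Cycles and unobserved variables are allowed throughout, and no result of [1] is used.

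**Graphs.** Let $\mathcal G$ be a finite directed graph without self loops. A *path* is a sequence of distinct nodes with a specified edge, of either orientation, between each consecutive pair. A single node counts as a directed path, so every node is its own ancestor. An interior node of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise. A path without colliders is a *trek* [2]. Every trek has the form
$$A\leftarrow\cdots\leftarrow R\rightarrow\cdots\rightarrow B,$$
where the *source* $R$ may be an endpoint.

**D-separation.** A path is *open* given a set $\boldsymbol S$ if none of its non-colliders is in $\boldsymbol S$ and each of its colliders is an ancestor of a member of $\boldsymbol S$. Otherwise it is *blocked*. The set $\boldsymbol S$ *separates* two nodes outside it if it blocks all paths between them [3]. The paths that are open given $\emptyset$ are exactly the treks.

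**Causal discovery.** The closest earlier result is due to Richardson [4, Lemma 4 and its corollary]: in any directed graph, each member of a minimal separating set is an ancestor of one of the two separated nodes. Related statements for acyclic models appear in [5, 6]. We reproduce his argument as Lemma 2.2. It takes the place of the iterated collider construction, case analysis and termination argument of [1]. Our treatment of UniqueIV and ExSep condenses the reasoning of [1], and the pattern behind ExSep goes back to Cooper [7]. What this note adds is the counterexamples, the corrected ImpIV theorem, and the equivalence in Theorem 2.2. We know of no earlier correction of ImpIV.

**Instrumental variable analysis.** The notion of an instrument in [1] is taken from Pearl [3]. An instrument relative to $(X,Y)$ must depend on $X$, and must be independent of every error term that influences $Y$ other than through $X$ (see also [8, Section 4]). Definition 2.1 gives the graphical form of these conditions.

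## 2 Graphical analysis of the cGAUGE filters

### 2.1 Input and assumptions

The nodes of the causal diagram $\mathcal G$ include a set $\boldsymbol V$ of genetic variants and a disjoint set $\boldsymbol T$ of phenotypes. Any other nodes are unobserved. Below, $G$ is a variant and $X,Y$ are distinct phenotypes. We use the structural assumption of [1]:

**(A)** No phenotype is an ancestor of a variant.

Exogenous covariates that are always adjusted for, such as age and sex, block every path through them and open none. We therefore omit them from the diagram.

### 2.2 Skeleton graphs

Two phenotypes are adjacent in the true skeleton $\mathcal G_T$ if no set of other phenotypes separates them. A variant $G$ is *linked* to a phenotype $U$, that is, adjacent to it in the true skeleton $\mathcal G_{V,T}$, if no subset of $\boldsymbol T\setminus\{U\}$ separates them. In particular, a linked pair is joined by a trek.

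**Lemma 2.1.** Let $p$ be a trek that starts at a variant $G$.

- **(a)** From any phenotype on $p$ onward, $p$ is a directed path pointing away from $G$.
- **(b)** The first phenotype on $p$, if there is one, is linked to $G$.
- **(c)** If $q$ is a directed path from the last node of $p$ to a node $Z$, then some trek from $G$ to $Z$ uses only nodes of $p$ and $q$.

*Proof.* (a) The nodes of $p$ from $G$ to the source are ancestors of $G$, so by (A) every phenotype on $p$ comes after the source.

(b) The segment from $G$ to the first phenotype has no collider and no interior phenotype, so no set of phenotypes blocks it.

(c) Follow $p$ until it first meets $q$, and then follow $q$. The junction is not a collider, because $q$ either ends there or leaves by an outgoing edge. $\square$

### 2.3 Analysis of non-edges

**Definition 2.1.** A variant $G$ is a *proper instrument* relative to $(X,Y)$ if

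- **(I1)** there is a trek from $G$ to $X$, and
- **(I2)** every trek from $G$ to $Y$ contains $X$.

These are Pearl's two conditions read through d-separation. Indeed, $G$ is d-connected to the error term of a node exactly when that node is an ancestor of $G$. His second condition therefore fails exactly when some ancestor of $G$ has a directed path to $Y$ avoiding $X$. The source of a trek that violates (I2) is such an ancestor. Conversely, such an ancestor yields a trek that violates (I2), by (A) and Lemma 2.1(c).

**Definition 2.2.** A set is a *minimal separating set* of $X$ and $Y$ if it separates them and none of its proper subsets does.

In these terms, Theorem 2.1 of [1] makes the following claim.

> **Published claim.** Suppose that $X$ and $Y$ are joined by a trek but are not adjacent in $\mathcal G_T$. Then no variant linked to a member of a minimal separating set of $X$ and $Y$ is a proper instrument relative to $(X,Y)$.

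We first prove the corrected statement, and then show that the correction is necessary.

**Lemma 2.2. (Richardson [4])** Every member of a minimal separating set $\boldsymbol S$ of $X$ and $Y$ is an ancestor of $X$ or of $Y$.

*Proof.* Let $\boldsymbol A$ be the set of ancestors of $X$ or $Y$. Suppose that a path between $X$ and $Y$ is open given $\boldsymbol S\cap\boldsymbol A$. Its colliders and endpoints lie in $\boldsymbol A$. From any other node of the path, following the arrows leads to a collider or an endpoint, so the whole path lies in $\boldsymbol A$. It thus avoids $\boldsymbol S\setminus\boldsymbol A$ and is also open given $\boldsymbol S$, a contradiction. Hence $\boldsymbol S\cap\boldsymbol A$ separates $X$ and $Y$, and by minimality it equals $\boldsymbol S$. $\square$

**Theorem 2.1. (ImpIV, corrected)** Let $U$ be a phenotype in a minimal separating set of $X$ and $Y$, and let $G$ be linked to $U$. Then $G$ is not a proper instrument relative to $(X,Y)$, except possibly when

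- **(E1)** $U$ is an ancestor of $X$ and every directed path from $U$ to $Y$ contains $X$, or
- **(E2)** every trek from $G$ to $U$ contains $X$.

*Proof.* Suppose that neither exception holds. Then $U$ has a directed path to $Y$ that avoids $X$. If $U$ is an ancestor of $X$, this is the failure of (E1). Otherwise no directed path from $U$ meets $X$, and Lemma 2.2 supplies one that ends at $Y$.

As (E2) fails, there is also a trek from $G$ to $U$ that avoids $X$. Lemma 2.1(c) combines the two into a trek from $G$ to $Y$ that avoids $X$, violating (I2). $\square$

By Lemma 2.1(a), (E2) forces $U$ to be a descendant of $X$. The published conclusion therefore holds whenever $U$ is neither an ancestor nor a descendant of $X$. It also holds in the usual case of pleiotropy, where $G$ acts directly on a confounder or mediator $U$ that affects $Y$ other than through $X$.

**Lemma 2.3.** The published claim is false. Moreover, neither exception can be removed from Theorem 2.1, even for acyclic diagrams that satisfy all hypotheses of that claim.

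*Proof.* We give one diagram for each exception, both with $\boldsymbol V=\{G\}$ and $\boldsymbol T=\{X,Y,U\}$. The first is
$$\mathcal G_1:\qquad G\to U\to X,\qquad Y\to U .$$
The only path between $X$ and $Y$ is the trek $X\leftarrow U\leftarrow Y$. Hence $\{U\}$ is a minimal separating set, and $X,Y$ are not adjacent in $\mathcal G_T$. The edge $G\to U$ links $G$ to $U$, so the published claim says that $G$ is improper.

However, $G\to U\to X$ gives (I1). The only path from $G$ to $Y$ is $G\to U\leftarrow Y$, which is not a trek, so (I2) holds too. Thus $G$ is proper. Here (E1) holds and (E2) does not.

The second diagram has an unobserved node $L$:
$$\mathcal G_2:\qquad G\to X\to U\to Y,\qquad X\leftarrow L\to U .$$
Both paths between $X$ and $Y$ are treks through $U$, so $\{U\}$ is again a minimal separating set. A subset of $\{X,Y\}$ leaves $G\to X\to U$ open if it omits $X$, and leaves $G\to X\leftarrow L\to U$ open if it contains $X$. Hence $G$ is linked to $U$. Yet $G$ is proper, because its only edge is $G\to X$. Here (E2) holds and (E1) does not. $\square$

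**Scope of the counterexample.** A linear model for $\mathcal G_1$ is
$$y=\epsilon_y,\qquad u=g+y+\epsilon_u,\qquad x=u+\epsilon_x,$$
with $g,\epsilon_y,\epsilon_u,\epsilon_x$ independent and of finite positive variance. The variant is correlated with $X$ and independent of $\epsilon_y$, which is the only influence on $Y$. The example therefore also applies to the wording in [1], which refers to all variables that influence $Y$ rather than only to error terms.

The failure does not depend on reverse causation or on a null effect. Replace $Y\to U$ by $U\leftarrow L\to Y$, and add a phenotype $M$ with $X\to M\to Y$. Then $\{U,M\}$ is a minimal separating set, and $G$ still satisfies (I1) and (I2).

**The gap in the published proof.** The argument in [1] aims to show that each member $U$ of a minimal separating set has a trek to $Y$ avoiding $X$. This would not suffice: $\mathcal G_1$ has such a trek, but joining it to $G\to U$ creates a collider.

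The intermediate assertion is also false. Consider
$$\mathcal G_3:\qquad G\to U\to X\leftarrow Z\leftarrow Y,\qquad U\leftarrow L\to Z .$$
The paths between $X$ and $Y$ are $X\leftarrow Z\leftarrow Y$ and $X\leftarrow U\leftarrow L\to Z\leftarrow Y$. The first is open given $\emptyset$ or $\{U\}$, the second is open given $\{Z\}$, and $\{U,Z\}$ blocks both. So $\{U,Z\}$ is a minimal separating set, but no trek joins $U$ to $Y$. The construction in [1] concatenates $U\leftarrow L\to Z$ with $Z\leftarrow Y$, again creating a collider. This is why Lemma 2.1(c) requires its second path to be directed.

We next show that (E1) is the exact boundary for variants with a single link. UniqueIV is a special case.

**Definition 2.3.** For a phenotype $U$, let $Nei_1(U)$ be the set of variants linked to $U$ and to no other phenotype.

**Theorem 2.2. (UniqueIV, extended)** Let $U$ be any phenotype and let $G\in Nei_1(U)$. Then $G$ is a proper instrument relative to $(X,Y)$ if and only if (E1) holds. In particular, every variant in $Nei_1(X)$ is proper.

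*Proof.* By Lemma 2.1(a,b), every trek from $G$ to a phenotype meets $U$ before any other phenotype and is directed from there on. Since $G$ is linked to $U$, some such trek ends at $U$. By Lemma 2.1(c), this trek turns any directed path $q$ from $U$ into a trek from $G$ to the end of $q$, all of whose phenotypes lie on $q$.

Hence (I1) holds exactly when $U$ is an ancestor of $X$, and (I2) holds exactly when every directed path from $U$ to $Y$ contains $X$. For $U=X$ both conditions are automatic. $\square$

The last assertion is Theorem 2.2 of [1], without its hypothesis that $X$ and $Y$ are non-adjacent.

In summary, UniqueIV keeps only proper instruments, as claimed. ImpIV may discard proper instruments, but only in cases (E1) and (E2). Its inputs do not suffice to recognize these cases. Reversing $Y\to U$ in $\mathcal G_1$ preserves both skeletons and the minimal separating set of $X$ and $Y$, yet makes $G$ improper.

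### 2.4 Analysis of skeleton edges

The last theorem concerns the empirical distribution $\hat{\mathbb P}$. We need one instance of the *local faithfulness* assumption of [1]: if $(G\not\perp\!\!\!\perp Y\mid\emptyset)_{\hat{\mathbb P}}$ and $(G\perp\!\!\!\perp Y\mid X)_{\hat{\mathbb P}}$, then some path between $G$ and $Y$ is open given $\emptyset$ and blocked given $\{X\}$.

**Theorem 2.3. (ExSep)** Assume local faithfulness. If a variant $G$ satisfies $(G\not\perp\!\!\!\perp Y\mid\emptyset)_{\hat{\mathbb P}}$ and $(G\perp\!\!\!\perp Y\mid X)_{\hat{\mathbb P}}$, then $X$ is an ancestor of $Y$.

*Proof.* The path supplied by local faithfulness is a trek. Since $\{X\}$ blocks it, it contains $X$. By Lemma 2.1(a), its segment from $X$ to $Y$ is directed. $\square$

This is Theorem 2.3 of [1], without its hypothesis that $X$ and $Y$ are adjacent in $\mathcal G_T$.

## References

[1] Amar, D., Sinnott-Armstrong, N., Ashley, E. A. & Rivas, M. A. Graphical analysis for phenome-wide causal discovery in genotyped population-scale biobanks. *Nature Communications* **12**, 350 (2021).

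[2] Spirtes, P., Glymour, C. & Scheines, R. *Causation, Prediction, and Search*, 2nd edn. (MIT Press, 2001).

[3] Pearl, J. *Causality: Models, Reasoning and Inference*, 2nd edn. (Cambridge University Press, 2009).

[4] Richardson, T. A discovery algorithm for directed cyclic graphs. In *Proceedings of UAI*, 454–461 (1996). arXiv:1302.3599.

[5] Tian, J., Paz, A. & Pearl, J. Finding minimal d-separators. Technical Report R-254, UCLA (1998).

[6] Claassen, T. & Heskes, T. A logical characterization of constraint-based causal discovery. In *Proceedings of UAI* (2011). arXiv:1202.3711.

[7] Cooper, G. F. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery* **1**, 203–224 (1997).

[8] Brito, C. & Pearl, J. Generalized instrumental variables. In *Proceedings of UAI* (2002). arXiv:1301.0560.
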